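# Sharp error estimates for fully discrete optimal control of the backward fractional Feynman–Kac equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a box-constrained optimal control problem for the backward fractional Feynman–Kac equation on a convex polyhedral domain. It is discretized by backward Euler convolution quadrature (BECQ) with $N$ steps of size $\tau$, linear finite elements of mesh size $h$, and variational discretization of the control. For a bounded measurable complex potential, zero initial value and data in $L^p(0,T;L^2(\Omega))$, $2\le p\le\infty$, we prove that the $\ell^p(L^2)$ errors of the state, adjoint state and control are $O(\tau\min\{p,\ln N\}^{1/2}+h^2)$, uniformly in $p$. For $p=2$ this replaces the semidiscrete $O(\tau|\ln\tau|)$ estimate of Hao and Tian by $O(\tau+h^2)$, removes their sign condition, and supplies the spatial analysis they left open. The bounds for the adjoint state and control persist for $L^2$ initial values and for sources that are merely integrable in time. On quasi-uniform meshes, the worst-case state error has exactly the stated order for every $p$. If the control bounds are distinct and one of them is zero, every deterministic method that uses $M$ temporal moments of the target has a state error of at least $c/M$ for some target in the unit ball of $L^\infty(0,T;L^2(\Omega))$.

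**Keywords.** optimal control, backward fractional Feynman–Kac equation, convolution quadrature, finite element method, sharp error estimate

**AMS subject classifications.** 49M25, 35R11, 65M15, 65M60

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded convex polyhedral domain, and fix $T>0$, $\gamma>0$ and $\alpha\in(0,1)$. This paper determines the convergence rate of fully discrete approximations to the problem

$$\min_{q\in U_{ad}}\ \frac12\|u-u_d\|^2_{L^2(0,T;L^2(\Omega))}+\frac\gamma2\|q\|^2_{L^2(0,T;L^2(\Omega))},\tag{1.1}$$

whose state solves the backward fractional Feynman–Kac equation

$$\begin{cases}\partial_tu-D_t^{1-\alpha,x}\Delta u+\rho U(x)u=f+q&\text{in }\Omega\times(0,T],\\ u=0&\text{on }\partial\Omega\times(0,T],\\ u(\cdot,0)=u_0&\text{in }\Omega.\end{cases}\tag{1.2}$$

The set $U_{ad}$ consists of the real measurable functions with $a\le q\le b$ a.e., where $a\le b$ are real numbers. We take $\rho\in\mathbb C$ and $U\in L^\infty(\Omega)$, and write $V=\rho U$. The fractional substantial integral and derivative are

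$$D_t^{-\sigma,x}v(t)=\int_0^t\frac{(t-s)^{\sigma-1}}{\Gamma(\sigma)}e^{-(t-s)V}v(s)\,ds\quad(\sigma>0),\qquad D_t^{1-\alpha,x}=(\partial_t+V)D_t^{-\alpha,x}.$$

Equation (1.2) describes the Laplace-transformed distribution of a path functional $\int_0^tU(x(s))\,ds$ of a subdiffusing particle [1]. Occupation times correspond to indicator functions $U$, so discontinuous potentials arise naturally. Unless $V$ is constant, the time operator does not commute with $\Delta$.

For equations without control, Deng, Li, Qian and Wang [3] analyzed convolution quadrature for the forward problem. Sun, Nie and Deng treated the backward problem with nonsmooth initial values [17], and with sources that are differentiable in time [18]. They observed that separating the substantial derivative from the Laplacian preserves the finite element rate for bounded $U$. Our first scheme uses their formulation.

For control problems with $V=0$, a fully discrete analysis was given by Gunzburger and Wang [6]. Jin, Li and Zhou [11] obtained $\ell^2$ and pointwise-in-time estimates for the related constraint $\partial_t^\alpha u-\Delta u=f+q$, under temporal regularity assumptions on the data. Hao and Tian considered control of the forward Feynman–Kac equation in [8].

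The closest work is Hao and Tian's analysis of (1.1)–(1.2) in [7]. Their Theorem 4.7 assumes $u_0=0$, $\operatorname{Re}V\ge0$ and $f,u_d\in L^2(0,T;L^2(\Omega))$. It bounds the $\ell^2(L^2)$ errors of the temporally semidiscrete BECQ scheme by $C\tau|\ln\tau|$. They leave the finite element error analysis open. We prove the following.

1. For $u_0=0$, $f,u_d\in L^p(0,T;L^2(\Omega))$ and $2\le p\le\infty$, the fully discrete $\ell^p(L^2)$ errors of all three variables are bounded by a constant multiple of
$$\varepsilon_p:=\tau\sqrt{\min\{p,\ln N\}}+h^2.\tag{1.3}$$
There is no sign condition on $V$ and no relation between $\tau$ and $h$. One finite element scheme needs only $U\in L^\infty(\Omega)$. The direct Galerkin discretization of the scheme of [7] has the same rate if $U\in W^{2,\infty}(\Omega)$ (Theorem 4.5).
2. For the adjoint state and control, the same bound holds with $u_0\in L^2(\Omega)$ and $f\in L^1(0,T;L^2(\Omega))$ (Theorem 4.5).
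3. On quasi-uniform meshes the bound is attained by the state error, for every $p$ and every $V$. In particular, the factor $\sqrt{\ln N}$ at $p=\infty$ cannot be removed (Theorem 5.1 and Proposition 5.2).
4. If $a<b$ and $ab=0$, as in both examples of [7], no deterministic method based on $M$ temporal moments of $u_d$ approximates the state with worst-case order better than $M^{-1}$ over bounded targets (Theorem 5.3).

The logarithm in [7] comes from integrating an operator norm bound of size $\tau/t$ for the kernel error. We split this error into a part that is diagonal in the eigenbasis of the discrete Laplacian and a remainder. Each diagonal entry has integral $O(\tau)$. The remainder contains all the noncommuting terms, and its norm has integral $O(\tau+h^2)$. The dependence on $p$ then follows from a duality argument of Fefferman–Stein type [5]. For parabolic equations, square-root logarithms in maximum-in-time estimates go back to Eriksson and Johnson [4], and the contrast between finite $p$ and $p=\infty$ is familiar from discrete maximal regularity [12].

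Section 2 treats the continuous problem, and Section 3 introduces the schemes. Section 4 proves stability and the error estimates. Section 5 constructs the examples that show sharpness, and Section 6 concludes.

## 2. The continuous optimal control problem

Let $H=L^2(\Omega)$ be complex, with inner product $(\cdot,\cdot)$. Its norm and the operator norm are both written $\|\cdot\|$. We write $\|\cdot\|_p$ for the norm of $L^p(0,T;H)$, $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(0,T;H)$, and $|\cdot|_\infty$ for the norm of $L^\infty(\Omega)$. Let $A=-\Delta$ with domain $H^2(\Omega)\cap H^1_0(\Omega)$.

For $h>0$, let $X_h\subset H_0^1(\Omega)$ be the continuous piecewise linear functions on a shape-regular simplicial mesh of size $h$. We set $X_0=H_0^1(\Omega)$, so that $h=0$ means no spatial discretization. Unless stated otherwise, constants are independent of $\tau$, $h$, $p$, $a$, $b$ and the data.

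### 2.1. Solution representations

Fix $\kappa\ge1+10|V|_\infty$ and put $\Sigma=\{\xi\ne\kappa:|\arg(\xi-\kappa)|<2\pi/3\}$. On $\Sigma$ we have $|\arg\xi|<2\pi/3$ and $|\xi|\ge\frac{\sqrt3}2\max\{\kappa,|\xi-\kappa|\}\ge8|V|_\infty$.

The first lemma is the standard bound for sectorial Laplace transforms; see [13]. It follows by taking the inversion integral over the rays $\arg(\xi-\kappa)=\pm7\pi/12$, joined by the arc $|\xi-\kappa|=1/t$.

**Lemma 2.1.** *Let $\Phi$ be analytic and operator-valued on $\Sigma$, with $\|\Phi(\xi)\|\le B|\xi|^{-\mu}$ for some $\mu>0$. For $\operatorname{Re}\xi>2\kappa$, it is the Laplace transform of a smooth function $\check\Phi$ on $(0,\infty)$, and*
$$\|\check\Phi^{(i)}(t)\|\le CB\,t^{\mu-1-i}e^{2\kappa t},\qquad i=0,1,2.$$

Resolvent bounds of the next kind appear in [3, 17, 18]. We prove the version we need. Put $\|v\|_\xi^2=|\xi|^\alpha\|v\|^2+\|\nabla v\|^2$.

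**Lemma 2.2.** *Let $\xi\in\Sigma$ and $h\ge0$, and let $m,m'\in L^\infty(\Omega)$ take values in the disc with center $\xi$ and radius $|\xi|/2$. For $g\in H$, the problem*
$$(m^\alpha v,\chi)+(\nabla v,\nabla\chi)=(g,\chi)\qquad\forall\chi\in X_h\tag{2.1}$$
*has a unique solution $v=R_h(m)g\in X_h$, and*
$$|\xi|^{\alpha/2}\|R_h(m)g\|_\xi+\|R_0(m)g\|_{H^2}\le C\|g\|.\tag{2.2}$$
*The operator $\mathcal K_h(m)=R_h(m)\,m^{\alpha-1}$ satisfies $\|\mathcal K_h(m)\|\le C|\xi|^{-1}$ and*
$$\|\mathcal K_h(m)-\mathcal K_h(m')\|\le C|\xi|^{-2}|m-m'|_\infty,\qquad\|\mathcal K_0(m)-\mathcal K_h(m)\|\le Ch^2|\xi|^{\alpha-1}.\tag{2.3}$$

*Proof.* Let $\vartheta=\arg\xi$. On the disc, $|m|$ is comparable to $|\xi|$ and $|\arg m-\vartheta|\le\pi/6$. After multiplication by $e^{-\mathbf i\alpha\vartheta/2}$, both $m^\alpha$ and $1$ have arguments of modulus at most $\alpha\pi/2$. The rotated form in (2.1) is therefore uniformly bounded and coercive in $\|\cdot\|_\xi$. The Lax–Milgram lemma and $H^2$ regularity give (2.2). In particular, $\|R_h(m)\|\le C|\xi|^{-\alpha}$.

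The first bound in (2.3) follows from
$$R_h(m)-R_h(m')=R_h(m)(m'^\alpha-m^\alpha)R_h(m')$$
and $|m^\sigma-m'^\sigma|\le C|\xi|^{\sigma-1}|m-m'|$ for $\sigma=\alpha,\alpha-1$.

For the second, Scott–Zhang interpolation [16] gives
$$\inf_{\chi\in X_h}\|v-\chi\|_\xi\le Ch\big(\|v\|_{H^2}+|\xi|^{\alpha/2}\|\nabla v\|\big),\qquad v\in H^2(\Omega)\cap H_0^1(\Omega).\tag{2.4}$$
By Céa's lemma and (2.2), $e=(R_0(m)-R_h(m))g$ satisfies $\|e\|_\xi\le Ch\|g\|$. The dual solution $R_0(\bar m)e$ also obeys (2.2). Galerkin orthogonality and (2.4) then give $\|e\|^2\le Ch\|e\|_\xi\|e\|$, whence $\|e\|\le Ch^2\|g\|$. ∎

Let $\beta(\xi)=\xi+V$ and $K(\xi)=\mathcal K_0(\beta(\xi))$. The Laplace transform of (1.2) is $\hat u=K(u_0+\hat f+\hat q)$. With $F=\check K$, its solution is understood, as in [7, 18], to be
$$u=F(\cdot)u_0+S(f+q),$$
where $S$ and its adjoint are
$$Sg(t)=\int_0^tF(t-s)g(s)\,ds,\qquad S^*g(t)=\int_t^TF(s-t)^*g(s)\,ds.$$
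By Lemma 2.1, $F$ is bounded on $(0,T]$. Thus $S$ and $S^*$ map $L^1(0,T;H)$ boundedly into $C([0,T];H)$.

Since $\xi K(\xi)$ and $AK(\xi)$ are bounded, Plancherel's theorem on $\operatorname{Re}\xi=3\kappa$ gives
$$\|\partial_tSg\|_2+\|ASg\|_2\le C\|g\|_2.\tag{2.5}$$
Comparison of Laplace transforms gives $Sg+D_t^{-\alpha,x}ASg=D_t^{-1,x}g$. Hence $S$ is injective on $L^2(0,T;H)$, and $S^*$ has dense range.

### 2.2. Optimality conditions

Let $\Pi(s)=\max\{a,\min\{s,b\}\}$, applied pointwise, and let $q_*=\Pi(0)$.

**Lemma 2.3.** *Let $B$ be a bounded operator on $L^2(0,T;H)$. If $q_i=\Pi(-\gamma^{-1}\operatorname{Re}z_i)$ for $i=1,2$ and $z_1-z_2=B^*B(q_1-q_2)+r$, then $\gamma\|q_1-q_2\|_2\le\|r\|_2$.*

*Proof.* Since $|\Pi(s)-\Pi(s')|^2\le(s-s')(\Pi(s)-\Pi(s'))$, we have
$$\gamma\|q_1-q_2\|_2^2\le-\operatorname{Re}\langle z_1-z_2,q_1-q_2\rangle\le\|r\|_2\|q_1-q_2\|_2.\qquad∎$$

**Theorem 2.4.** *Let $u_0\in H$, $f\in L^1(0,T;H)$ and $u_d\in L^2(0,T;H)$. Problem (1.1)–(1.2) has a unique solution, characterized by*
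$$u=Fu_0+S(f+q),\qquad z=S^*(u-u_d),\qquad q=\Pi(-\gamma^{-1}\operatorname{Re}z).\tag{2.6}$$
*Moreover,*
$$\|u\|_\infty+\|q-q_*\|_\infty\le C\big(\|u_0\|+\|f+q_*\|_1+\|u_d\|_1\big).\tag{2.7}$$

*Proof.* The reduced cost is continuous and strongly convex on the closed convex set $U_{ad}$. Its gradient with respect to real controls is $\gamma q+\operatorname{Re}z$. This gives existence, uniqueness and (2.6).

Write $z=S^*S(q-q_*)+r$ with $r=S^*(Fu_0+S(f+q_*)-u_d)$. Lemma 2.3, with $z_2=0$, gives $\gamma\|q-q_*\|_2\le\|r\|_2$. Hence $\gamma\|q-q_*\|_\infty\le\|z\|_\infty\le C\|r\|_\infty$, and (2.7) follows. ∎

For real $V$ and real data, (2.6) is the optimality system of [7]. For complex $V$, the adjoint equation contains $\bar V$.

## 3. Discretization in time and space

### 3.1. Two fully discrete schemes

Let $\tau=T/N$, $t_n=n\tau$ and $I_n=(t_{n-1},t_n)$. From now on we assume $N\ge3$ and $\tau\le1/(4\kappa)$. With $(1-\zeta)^\sigma=\sum_j\omega_j^{(\sigma)}\zeta^j$, define
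$$\bar D^\sigma v^n=\tau^{-\sigma}\sum_{j=1}^n\omega^{(\sigma)}_{n-j}e^{-t_{n-j}V}v^j.$$
Let $f^n$ and $u_d^n$ be the means over $I_n$. The discrete problem is
$$\min_{a\le q_\tau^{n-1}\le b}\ \frac\tau2\sum_{n=1}^N\big(\|u_\tau^n-u_d^n\|^2+\gamma\|q_\tau^{n-1}\|^2\big).\tag{3.1}$$
Following Hinze [10], we do not restrict $q_\tau^{n-1}\in H$ to a finite element space. Put $g^n=f^n+q_\tau^{n-1}$, with $u_0/\tau$ added to $g^1$. The states $u_\tau^n\in X_h$ solve one of the following equations for all $\chi\in X_h$.

**Scheme I**, for $V\in L^\infty(\Omega)$:
$$(\bar D^\alpha u_\tau^n,\chi)+(\nabla u_\tau^n,\nabla\chi)=(\bar D^{\alpha-1}g^n,\chi).\tag{3.2}$$

**Scheme II**, for $V\in W^{2,\infty}(\Omega)$:
$$(\bar D^1u_\tau^n,\chi)+\tau^{\alpha-1}\sum_{j=1}^n\omega^{(1-\alpha)}_{n-j}\big(\nabla u_\tau^j,\nabla(e^{-t_{n-j}\bar V}\chi)\big)=(g^n,\chi).\tag{3.3}$$

Each step is a coercive elliptic problem. Spatial integrals are evaluated exactly, and the dependence on $h$ is suppressed in the notation. For $h=0$ and $u_0=0$, both schemes reduce to that of [7]. For Scheme I this is seen by applying $\bar D^{1-\alpha}$ to $\bar D^\alpha u_\tau^n+Au_\tau^n=\bar D^{\alpha-1}g^n$.

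### 3.2. Optimality conditions and solution representations

Let $\delta_\tau(\zeta)=(1-\zeta)/\tau$. On generating functions, $\bar D^\sigma$ acts as multiplication by $\beta_\tau(\delta_\tau(\zeta))^\sigma$, where
$$\beta_\tau(\xi)=e^{-\tau V}\xi+\tau^{-1}(1-e^{-\tau V}).$$
For $\xi\in\Sigma$,
$$|\beta_\tau(\xi)-\xi|_\infty\le2\tau|V|_\infty|\xi|+2|V|_\infty\le|\xi|/2,\qquad|\beta_\tau(\xi)-\beta(\xi)|_\infty\le C\tau|\xi|.\tag{3.4}$$

For Scheme I, put $K_h=\mathcal K_h(\beta)$ and $K_h^\tau=\mathcal K_h(\beta_\tau)$. For Scheme II, let $K_hg$ and $K_h^\tau g$ be the solutions $v\in X_h$ of
$$(mv,\chi)+\big(\nabla v,\nabla(\overline{m^{1-\alpha}}\chi)\big)=(g,\chi)\qquad\forall\chi\in X_h,\tag{3.5}$$
with $m=\beta$ and $m=\beta_\tau$, respectively. In both cases let $K_h^\circ(\xi)=\mathcal K_h(\xi)$, the symbol for $V=0$.

**Lemma 3.1.** *For Scheme II, take $\kappa$ sufficiently large in terms of $\|V\|_{W^{2,\infty}}$. For both schemes, these symbols are analytic on $\Sigma$, and*
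$$\|K_h-K_h^\circ\|\le C|\xi|^{-2},\qquad\|K_h^\tau-K_h\|\le C\tau|\xi|^{-1},\qquad\|K-K_h\|\le Ch^2|\xi|^{\alpha-1}.\tag{3.6}$$

*Proof.* For Scheme I, use (2.3) and (3.4).

For Scheme II, write $m=\xi(1+\eta)$ and $\Theta=(1+\eta)^{1-\alpha}$. In the Banach algebra $W^{2,\infty}(\Omega)$, the function $\eta$ belonging to $\beta$ has norm $O(|\xi|^{-1})$. The one belonging to $\beta_\tau$ differs from it by $O(\tau)$. These bounds are independent of $\kappa$, so both functions have norm $O(1/\kappa)$. Equation (3.5) reads
$$a_\eta(v,\chi):=\xi^\alpha((1+\eta)v,\chi)+(\nabla v,\nabla(\bar\Theta\chi))=\xi^{\alpha-1}(g,\chi).$$
For small $\eta$ and $\eta'$,
$$|a_\eta(v,\chi)-a_{\eta'}(v,\chi)|\le C\|\eta-\eta'\|_{W^{2,\infty}}\|v\|_\xi\|\chi\|_\xi.$$
The rotated form $a_0$ is uniformly coercive, hence so is the rotated form $a_\eta$ when $\kappa$ is large. Consequently $\|v\|_\xi\le C|\xi|^{\alpha/2-1}\|g\|$, and the solutions for $\eta$ and $\eta'$ satisfy
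$$\|v-v'\|\le C|\xi|^{-1}\|\eta-\eta'\|_{W^{2,\infty}}\|g\|.$$
This proves the first two bounds.

For the third, take $m=\beta$ and note that
$$a_\eta(v,\chi)=(m^\alpha v,\bar\Theta\chi)+(\nabla v,\nabla(\bar\Theta\chi)).$$
The solution in $X_0$ is therefore $Kg$, and the dual solution with right-hand side $e$ is $\bar\Theta^{-1}R_0(\bar m)e$. Multiplication by $\bar\Theta^{-1}$ is uniformly bounded on $H_0^1(\Omega)$ and $H^2(\Omega)$. The Céa and duality argument of Lemma 2.2 now applies unchanged.

In both cases, analyticity follows because the forms are coercive and depend analytically on $\xi$. ∎

Let $F_h$, $F_h^\tau$ and $F_h^\circ$ be the inverse transforms of these symbols. Define
$$\pi_j(s)=\frac{s^je^{-s/\tau}}{j!\,\tau^{j+1}},\qquad W_j=\int_0^\infty\pi_j(s)F_h^\tau(s)\,ds,\qquad W_j^\circ=\int_0^\infty\pi_j(s)F_h^\circ(s)\,ds.$$
Expanding $e^{s\zeta/\tau}$ in the Laplace integral gives $K_h^\tau(\delta_\tau(\zeta))=\tau\sum_jW_j\zeta^j$ for small $|\zeta|$. Thus $u_\tau^n=\tau\sum_{j=1}^nW_{n-j}g^j$. This averaging formula for backward Euler weights is classical; cf. [2].

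We identify the discrete variables with the step functions equal to $u_\tau^n$, $z_\tau^{n-1}$ and $q_\tau^{n-1}$ on $I_n$. On $I_n$, put $Wu_0=W_{n-1}u_0$ and
$$S_\tau g=\sum_{j=0}^{n-1}W_j\int_{I_{n-j}}g\,ds,\qquad S_\tau^*g=\sum_{j=0}^{N-n}W_j^*\int_{I_{n+j}}g\,ds.$$
By strong convexity, (3.1) has a unique solution, characterized by
$$u_\tau=Wu_0+S_\tau(f+q_\tau),\qquad z_\tau=S_\tau^*(u_\tau-u_d),\qquad q_\tau=\Pi(-\gamma^{-1}\operatorname{Re}z_\tau).\tag{3.7}$$

For Scheme I, the adjoint state is computed from finite element functions $y^{n-1}\in X_h$ by
$$({}^B\bar D^\alpha y^{n-1},\chi)+(\nabla y^{n-1},\nabla\chi)=(u_\tau^n-u_d^n,\chi)\quad\forall\chi\in X_h,\qquad z_\tau^{n-1}={}^B\bar D^{\alpha-1}y^{n-1},$$
where ${}^B\bar D^\sigma y^{n-1}=\tau^{-\sigma}\sum_{j=n}^N\omega^{(\sigma)}_{j-n}e^{-t_{j-n}\bar V}y^{j-1}$. In general $z_\tau^{n-1}\notin X_h$. This allows the discrete adjoint state to reproduce the discontinuities caused by $V$.

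## 4. Stability and error estimates

### 4.1. Stability

Let $(\lambda_k,\phi_k)$ be the eigenpairs of the Galerkin Laplacian on $X_h$, with real orthonormal $\phi_k$. We call an operator $\sum_kd_k(\cdot,\phi_k)\phi_k$ *diagonal*, with entries $d_k$.

The operator $F_h^\circ(t)$ is diagonal with entries $e_{\lambda_k}(t)$, where $e_\lambda(t)=E_\alpha(-\lambda t^\alpha)$ and $E_\alpha$ is the Mittag-Leffler function. By Pollard's theorem [15], $E_\alpha(-\,\cdot)$ is completely monotone, and hence so is $e_\lambda$. Bernstein's theorem gives a probability measure $\nu_\lambda$ on $[0,\infty)$ with
$$e_\lambda(t)=\int e^{-st}\,\nu_\lambda(ds),\qquad\int_0^\infty\pi_j(t)e_\lambda(t)\,dt=\int(1+s\tau)^{-j-1}\,\nu_\lambda(ds).\tag{4.1}$$
In particular, $W_j^\circ$ is diagonal with entries in $[0,1]$.

**Lemma 4.1.** *The kernel $G=F_h-F_h^\circ$ satisfies $\|G\|+\|G'\|\le C$ on $(0,T]$, and*
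$$\|W_j-W_j^\circ-G(t_{j+1})\|\le C\tau,\qquad0\le j<N.\tag{4.2}$$
*Consequently $\|W_j\|\le C$, and $S_\tau$ and $S_\tau^*$ are uniformly bounded from $L^1(0,T;H)$ to $L^\infty(0,T;H)$.*

*Proof.* Lemma 2.1 and (3.6) give
$$\|G^{(i)}(s)\|\le Cs^{1-i}e^{2\kappa s}\quad(i=0,1,2),\qquad\|F_h^\tau(s)-F_h(s)\|\le C\tau e^{2\kappa s}.$$
Put $t=t_{j+1}\le T$. The Gamma density $\pi_j$ has mean $t$. Since $2\kappa\tau\le1/2$, the function $e^{2\kappa s}\pi_j(s)$ equals $(1-2\kappa\tau)^{-j-1}\le e^{4\kappa T}$ times the same density with $\tau$ replaced by $\tau'=\tau/(1-2\kappa\tau)$. Therefore
$$\int_0^\infty e^{2\kappa s}\pi_j\,ds\le C,\qquad\int_0^\infty(s-t)^2e^{2\kappa s}\pi_j\,ds\le C\big[(j+1)\tau'^2+(j+1)^2(\tau'-\tau)^2\big]\le C\tau t.$$
By Taylor's formula and $\ln y\le y-1$,
$$\|G(s)-G(t)-(s-t)G'(t)\|\le Ce^{2\kappa s}\int_t^s\frac{s-r}r\,dr\le Ce^{2\kappa s}\frac{(s-t)^2}t.$$
Integration against $\pi_j$ gives $\|\int\pi_jG\,ds-G(t)\|\le C\tau$. Finally,
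$$W_j-W_j^\circ=\int_0^\infty\pi_jG\,ds+\int_0^\infty\pi_j(F_h^\tau-F_h)\,ds,$$
and the last integral is $O(\tau)$. ∎

### 4.2. Error estimates

The following splitting is the main step. We set $F(t)=0$ for $t\le0$.

**Lemma 4.2.** *For $0\le j<N$ and $|t-t_j|\le\tau$, we can write*
$$F(t)-W_j=D_j(t)+B_j(t),$$
*where $D_j(t)$ is diagonal, its $k$th entry has modulus at most $\mu_k(j)$, and $\|B_j(t)\|\le\epsilon_j$. Each sequence $\mu_k$ is nonincreasing, and*
$$\sup_k\sum_{j\ge0}\mu_k(j)\le C,\qquad\tau\sum_{j<N}\epsilon_j\le C(\tau+h^2).\tag{4.3}$$

*Proof.* For $j=0,1$, take $D_j=0$ and $\epsilon_j=C$. For $j\ge2$, take $D_j(t)=F_h^\circ(t)-W_j^\circ$. Then
$$B_j(t)=(F-F_h)(t)+\big[G(t)-G(t_{j+1})\big]-\big[W_j-W_j^\circ-G(t_{j+1})\big].$$
By Lemma 2.1 and (3.6), the first term is $O(h^2t^{-\alpha})$. The other two are $O(\tau)$ by Lemma 4.1. We may thus take $\epsilon_j=C(\tau+h^2t_{j-1}^{-\alpha})$, which satisfies (4.3) because $\alpha<1$.

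For the diagonal part, put $y=s\tau$ and $\bar y=\min\{y,1\}$. We claim that
$$|e^{-st}-(1+y)^{-j-1}|\le C\bar y\,e^{-j\bar y/4}.$$
If $y\ge1$, both terms on the left lie in $[0,2^{1-j}]$. If $y\le1$, the exponents $st$ and $(j+1)\ln(1+y)$ are both at least $jy/2$, and they differ by at most $2y+jy^2$. The left side is then at most $(2y+jy^2)e^{-jy/2}\le Cye^{-jy/4}$. This proves the claim.

By (4.1), we may take $\mu_k(j)=C\int\bar y\,e^{-j\bar y/4}\,\nu_{\lambda_k}(ds)$. These sequences are nonincreasing, and (4.3) holds since $\sum_{j\ge0}\bar y\,e^{-j\bar y/4}\le5$. ∎

For sequences, put $\|v\|_{\ell^p}=(\tau\sum_{n=1}^N\|v_n\|^p)^{1/p}$, with the maximum when $p=\infty$. For functions of time, put
$$|||v|||_p=\Big\|\Big(\sup_{t\in I_n}\|v(t)\|\Big)_{n=1}^N\Big\|_{\ell^p}.$$
This norm dominates $\|v\|_p$. For the difference of a continuous function and a step function, it also dominates the nodal $\ell^p$ error at either endpoint of the intervals. In particular, $|||\cdot|||_2$ dominates the error norms of [7].

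**Lemma 4.3.** *For $2\le p\le\infty$, with $\varepsilon_p$ as in (1.3),*
$$|||(S-S_\tau)g|||_p+|||(S^*-S_\tau^*)g|||_p\le C\varepsilon_p\|g\|_p.$$

*Proof.* For $t\in I_n$,
$$(S-S_\tau)g(t)=\sum_{j=0}^{n-1}\int_{I_{n-j}}\big(F(t-s)-W_j\big)g(s)\,ds.$$
Here $|t-s-t_j|\le\tau$, so Lemma 4.2 applies. Define $\bar g_i,\bar g_{ik}\ge0$ by
$$\bar g_i^2=\frac1\tau\int_{I_i}\|g\|^2ds,\qquad\bar g_{ik}^2=\frac1\tau\int_{I_i}|(g,\phi_k)|^2ds.$$
Then $\sum_k\bar g_{ik}^2\le\bar g_i^2$ and $\|\bar g\|_{\ell^p}\le\|g\|_p$.

The terms containing $B_j$ contribute at most $\tau\sum_j\epsilon_j\bar g_{n-j}$. By Young's inequality, this sequence has $\ell^p$ norm at most $C(\tau+h^2)\|g\|_p$.

By orthogonality, the Cauchy–Schwarz inequality and (4.3), the squared norm of the diagonal contribution is at most
$$\sum_k\Big(\tau\sum_{j<n}\mu_k(j)\bar g_{n-j,k}\Big)^2\le C\tau^2Y_n,\qquad Y_n:=\sum_k\sum_{j<n}\mu_k(j)\bar g_{n-j,k}^2.$$
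We estimate $Y$ by duality. Let $r$ be the exponent conjugate to $p/2$. Take $w_n\ge0$, with $w_n=0$ for $n>N$. Then
$$\tau\sum_nw_nY_n\le\tau\sum_i\bar g_i^2w_i^*\le\|g\|_p^2\|w^*\|_{\ell^r},\qquad w_i^*:=\sup_k\sum_{j<N}\mu_k(j)w_{i+j}.$$
Since $\mu_k$ is nonincreasing and has bounded sum, $\mu_k(j)\le C/(j+1)$. Young's inequality therefore gives $\|w^*\|_{\ell^r}\le C\ln N\,\|w\|_{\ell^r}$.

On the other hand, summation by parts gives
$$w_i^*\le C\sup_{l\ge1}\frac1l\sum_{j<l}w_{i+j}.$$
For $1<r\le\infty$, this one-sided maximal operator has norm at most $r/(r-1)=p/2$ on $\ell^r$, by the Hardy–Littlewood theorem [9]. Together, the two bounds yield $\|Y\|_{\ell^{p/2}}\le C\min\{p,\ln N\}\|g\|_p^2$. This proves the estimate for $S-S_\tau$.

For $S^*-S_\tau^*$, repeat the argument with time reversed and with $D_j^*$ and $B_j^*$, which satisfy the same bounds. ∎

The next lemma shows that the discrete adjoint operator smooths the state error caused by rough data.

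**Lemma 4.4.** *Let $u_0\in H$, $g\in L^1(0,T;H)$ and $e=(F-W)u_0+(S-S_\tau)g$. Then*
$$\|S_\tau^*e\|_\infty\le C(\tau+h^2)(\|u_0\|+\|g\|_1).$$

*Proof.* For $s\in\bar I_i$ and $v\in H$, define $e_{s,v}(t)=(F(t-s)-W_{n-i})v$ on $I_n$ for $n\ge i$, and let $e_{s,v}$ vanish on earlier intervals. Then $e=e_{0,u_0}+\int_0^Te_{s,g(s)}\,ds$. It suffices to prove $\|S_\tau^*e_{s,v}\|_\infty\le C(\tau+h^2)\|v\|$.

Lemma 4.2 gives $e_{s,v}=e^D+e^B$, where
$$\|e^B\|_1\le C(\tau+h^2)\|v\|,\qquad e^D(t)=\sum_kd_k(t)(v,\phi_k)\phi_k,\qquad\int_0^T|d_k|\,dt\le C\tau.$$
Lemma 4.1 bounds $S_\tau^*e^B$ as required. On $I_n$,
$$S_\tau^*e^D=\sum_jW_j^\circ\int_{I_{n+j}}e^D\,dt+\sum_j(W_j-W_j^\circ)^*\int_{I_{n+j}}e^D\,dt.$$
The $k$th coefficient of the first sum has modulus at most $C\tau|(v,\phi_k)|$, so this sum has norm at most $C\tau\|v\|$. The same bound holds for every tail $\int_{t_l}^Te^D\,dt$. By Lemma 4.1, the operators $W_j-W_j^\circ$ are bounded and their increments are $O(\tau)$. Summation by parts therefore bounds the second sum by $C\tau\|v\|$. ∎

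We can now state the main result.

**Theorem 4.5.** *Let $\rho\in\mathbb C$. Use Scheme I with $U\in L^\infty(\Omega)$, or Scheme II with $U\in W^{2,\infty}(\Omega)$. Let $h\ge0$, $N\ge3$, $\tau\le1/(4\kappa)$ and $2\le p\le\infty$. If $u_0\in H$, $f\in L^1(0,T;H)$ and $u_d\in L^p(0,T;H)$, then*
$$|||z-z_\tau|||_p+|||q-q_\tau|||_p\le C\Big(\tau\sqrt{\min\{p,\ln N\}}+h^2\Big)\big(\|u_0\|+\|f+q_*\|_1+\|u_d\|_p\big).\tag{4.4}$$
*If also $u_0=0$ and $f\in L^p(0,T;H)$, then*
$$|||u-u_\tau|||_p\le C\Big(\tau\sqrt{\min\{p,\ln N\}}+h^2\Big)\big(\|f+q_*\|_p+\|u_d\|_p\big).\tag{4.5}$$
*The constant depends only on $\Omega$, $T$, $\alpha$, $\gamma$, the shape regularity, $\kappa$ and the indicated norm of $\rho U$.*

*Proof.* Put $e=(F-W)u_0+(S-S_\tau)(f+q)$. Subtracting (3.7) from (2.6) gives
$$u-u_\tau=S_\tau(q-q_\tau)+e,\qquad z-z_\tau=S_\tau^*S_\tau(q-q_\tau)+r,\tag{4.6}$$
where $r=S_\tau^*e+(S^*-S_\tau^*)(u-u_d)$. Lemmas 4.3 and 4.4, together with (2.7), bound $|||r|||_p$ by the right side of (4.4). Lemma 2.3 gives
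$$\gamma\|q-q_\tau\|_2\le\|r\|_2\le C|||r|||_p.$$
By (4.6) and Lemma 4.1, it follows that $|||z-z_\tau|||_p\le C|||r|||_p$. Since $\Pi$ is nonexpansive, $|||q-q_\tau|||_p\le\gamma^{-1}|||z-z_\tau|||_p$. This proves (4.4).

If $u_0=0$, Lemma 4.3 gives $|||e|||_p\le C\varepsilon_p\|f+q\|_p$. The first identity in (4.6), the bound for $\|q-q_\tau\|_2$ and (2.7) now yield (4.5). ∎

Taking $p=2$ and $u_0=0$, we obtain under the data assumptions of [7, Theorem 4.7], and without its sign condition,
$$|||u-u_\tau|||_2+|||z-z_\tau|||_2+|||q-q_\tau|||_2\le C(\tau+h^2)\big(\|f+q_*\|_2+\|u_d\|_2\big).$$
The case $h=0$ removes the logarithm for the scheme of [7] itself.

## 5. Examples showing sharpness

Throughout this section, $u_0=0$ and $V$ is any potential allowed in Theorem 4.5. Put $\mathcal D_p=\|f+q_*\|_p+\|u_d\|_p$. The kernels $F^\circ$ and $G=F-F^\circ$ are those for $h=0$.

### 5.1. Lower bounds for the schemes

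**Theorem 5.1.** *There are $c>0$ and $N_0$ with the following property. For every $N\ge N_0$ and $2\le p\le\infty$, there are data $f,u_d\in L^\infty(0,T;H)$ with $\mathcal D_p>0$ such that, for every $h\ge0$,*
$$\|(u(t_n)-u_\tau^n)_n\|_{\ell^p}\ge c\,\tau\sqrt{\min\{p,\ln N\}}\;\mathcal D_p.$$
*For other data, the same bound holds for $z(t_{n-1})-z_\tau^{n-1}$. If $a<b$ and $0\in[a,b]$, it also holds for $q(t_{n-1})-q_\tau^{n-1}$.*

*Proof.* Let $L=\lfloor\min\{p,\frac12\log_2N\}\rfloor$, so that $L\ge c\min\{p,\ln N\}$. Put $s_k=2^k\tau$ and $t^*=s_L\le TN^{-1/2}$.

By Weyl's law, the ratio of consecutive eigenvalues of $A$ tends to $1$. For large $N$, each of the disjoint intervals $[s_k^{-\alpha},s_{k-1}^{-\alpha})$, $1\le k\le L$, therefore contains an eigenvalue $\Lambda_k$. Let $\psi_k$ be corresponding real orthonormal eigenfunctions.

The set $\{s:s_{k-1}<t^*-s<s_k\}$ consists of $2^{k-1}$ time steps. On each of them, let $g=-\psi_k$ on the first half and $g=\psi_k$ on the second half. Put $g=0$ elsewhere. Then $g$ has zero mean on every step, and
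$$\|g\|_p\le(2^L\tau)^{1/p}\le2\tau^{1/p},\qquad\|g\|_1=\|g\|_2^2\le TN^{-1/2}.$$

For $s_{k-1}<r<s_k$ we have $\Lambda_kr^\alpha\in[1/2,2]$. Since $E_\alpha'>0$ on the negative axis,
$$-e_{\Lambda_k}'(r)=\alpha\Lambda_kr^{\alpha-1}E_\alpha'(-\Lambda_kr^\alpha)\ge c/s_k.$$
Thus each of the $2^{k-1}$ steps contributes at least $c\tau^2/s_k$ to the $\psi_k$ coefficient of the real function
$$v=\int_0^{t^*}F^\circ(t^*-s)g(s)\,ds.$$
Hence $\|v\|\ge c\tau\sqrt L$. Because $G$ is Lipschitz and $g$ has zero step means,
$$\Big\|\int_0^{t^*}G(t^*-s)g(s)\,ds\Big\|+\Big\|\int_0^{t^*}G(t^*-s)^*g(s)\,ds\Big\|\le C\tau\|g\|_1.\tag{5.1}$$

*State.* Take $f=g-q_*$ and $u_d=0$. The step means of $f+q_*$ and $u_d$ vanish, so $(u_\tau,z_\tau,q_\tau)=(0,0,q_*)$ for every $h$. Theorem 4.5, with $p=2$ and $h=0$, gives $\|q-q_*\|_2\le C\tau\|g\|_2$. Since $u=Sg+S(q-q_*)$, (5.1) yields
$$\|u(t^*)-v\|\le C\tau N^{-1/4}.$$
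For large $N$, the single node $t^*$ thus contributes at least $c\tau^{1+1/p}\sqrt L$ to the $\ell^p$ error, whereas $\mathcal D_p\le2\tau^{1/p}$.

*Adjoint state.* Take $f=-q_*$ and $u_d(t)=\theta g(T-t)$, with real $\theta\ne0$. The discrete solution is again $(0,0,q_*)$. Since $z=S^*S(q-q_*)-S^*u_d$, the same estimates give
$$\|z(T-t^*)+\theta v\|\le C|\theta|\tau N^{-1/4}.$$
As $\mathcal D_p\le2|\theta|\tau^{1/p}$, the bound follows.

*Control.* Suppose $a\le0<b$; the case $a<0\le b$ is symmetric. Choose the sign of $\theta$ so that the positive part of $\theta v$ has norm at least $|\theta|\|v\|/\sqrt2$. By monotone convergence, $\|\Pi(\theta v/\gamma)\|\ge|\theta|\|v\|/(2\gamma)$ when $|\theta|$ is small. The function $q(T-t^*)$ differs from $\Pi(\theta v/\gamma)$ by at most $C|\theta|\tau N^{-1/4}$ in $H$, while $q_\tau=0$. ∎

**Proposition 5.2.** *On quasi-uniform meshes there are fixed data such that, for all sufficiently small $h>0$, all $N$ and all $2\le p\le\infty$, every sequence $v^n\in X_h$ satisfies $\|(u(t_n)-v^n)_n\|_{\ell^p}\ge ch^2\mathcal D_p>0$.*

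*Proof.* Choose $\psi\in C_c^\infty(\Omega)$ equal to $|x|^2$ on a ball. Put $u_d=t\psi$ and
$$f+q_*=(1+tV)\psi+D_t^{-\alpha,x}\big[(1+tV)A\psi\big].$$
These data are bounded, and $(u,z,q)=(t\psi,0,q_*)$ solves (2.6). At least $ch^{-d}$ elements lie in the ball. On each of them, by scaling, the $L^2$ distance from $|x|^2$ to the affine functions is at least $ch^{2+d/2}$. Hence $\|u(t_n)-v^n\|\ge ct_nh^2$. ∎

Together with (4.5), these results show that on quasi-uniform meshes, for small $\tau$ and $h$,
$$\sup_{0<\mathcal D_p<\infty}\frac{\|(u(t_n)-u_\tau^n)_n\|_{\ell^p}}{\mathcal D_p}\asymp\tau\sqrt{\min\{p,\ln N\}}+h^2,$$
uniformly in $2\le p\le\infty$.

### 5.2. A lower bound for all deterministic methods

By a *temporal moment* of $u_d$ we mean an element $\int_{[0,T]}u_d\,d\sigma\in H$, where $\sigma$ is a finite real Borel measure. Step means, point values and real Fourier coefficients in time are examples. The proof below uses two standard devices: indistinguishable inputs [19] and an extreme point argument from the theory of widths [14]. The constraint then turns an oscillation of the adjoint state into a contribution of one sign to the control, which the state equation does not average out.

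**Theorem 5.3.** *Assume $a<b$, $ab=0$ and $f=0$. There are $c>0$, $M_0$ and $N_0$ with the following property. For every $M\ge M_0$ and all finite real Borel measures $\sigma_1,\dots,\sigma_M$ on $[0,T]$, there is a real target $u_d\in C^\infty([0,T];H)$ with*
$$\|u_d\|_\infty\le1,\qquad\int u_d\,d\sigma_i=0\quad(1\le i\le M),$$
*whose optimal state satisfies $\|u\|_2\ge c/M$ and $\|(u(t_n))_n\|_{\ell^2}\ge c/M$ for every $N\ge N_0$.*

*Proof.* Let $\delta=T/(2M)$. Fix a real nonzero $\Psi\in C_c^\infty(0,1)$, and let $(\lambda,\psi)$ be the first eigenpair of $A$. The eigenfunction $\psi$ is real and bounded. For $(c_j)\in[-1,1]^{2M}$, define
$$Z(t)=\delta^2\sum_{j=1}^{2M}c_j\Psi(t/\delta-j+1),\qquad w(T-t)=\theta\big(Z''+\lambda\,\partial_t^{-\alpha}Z''\big)(t)\,\psi.$$
Here $\partial_t^{-\alpha}$ is the Riemann–Liouville integral. The number $\theta>0$ is chosen, independently of $M$ and $(c_j)$, so that $\|w\|_\infty\le1$.

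The conditions $\int w\,d\sigma_i=0$ are $M$ real linear equations for $(c_j)$. We take an extreme point of the polytope that they cut out of the cube. At least $M$ of its coordinates equal $\pm1$. Hence the function $y(t)=\theta Z'(T-t)\psi$ satisfies
$$|y|\le C\delta\ \text{ pointwise},\qquad\int_0^T\!\!\int_\Omega|y|\ge cM\delta^2\ge c\delta.\tag{5.2}$$

The function $t\mapsto(S^*w)(T-t)$ is the convolution of $F^\circ+G^*$ with $w(T-\cdot)$. The latter function, extended to all $t>0$ by its defining formula, has Laplace transform $\theta\xi^2(1+\lambda\xi^{-\alpha})\hat Z\psi$. The contribution of $F^\circ$ thus has transform $\theta\xi\hat Z\psi$, and equals $\theta Z'\psi$. By (3.6), the transform of the contribution of $G^*$ has norm at most $C|\hat Z|$ on $\operatorname{Re}\xi=3\kappa$. Plancherel's theorem gives
$$\|S^*w-y\|_2\le C\|Z\|_{L^2(0,T)}\le C\delta^2.\tag{5.3}$$

Let $(u_\pm,q_\pm)$ be the optimal pairs for the targets $\pm w$. Here $q_*=0$, so Lemma 2.3 gives $\|q_\pm\|_2\le\gamma^{-1}\|S^*w\|_2\le C\delta$. By (2.6) and (5.3),
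$$\|q_\pm-\Pi(\pm y/\gamma)\|_2\le C(\delta^2+\|u_\pm\|_2).$$
For small $\delta$, the sum $\Pi(y/\gamma)+\Pi(-y/\gamma)$ equals $|y|/\gamma$ if $a=0$, and $-|y|/\gamma$ if $b=0$. By (5.2), there is therefore $c_1>0$ with
$$|\langle q_++q_-,1\rangle|\ge c_1\delta-C\big(\delta^2+\|u_+\|_2+\|u_-\|_2\big).$$

Since $S^*$ has dense range and $\|q_\pm\|_2\le C\delta$, we can fix $v\in L^2(0,T;H)$, independently of $M$ and the measures, such that $|\langle q_++q_-,1-S^*v\rangle|\le c_1\delta/2$. Then
$$|\langle q_++q_-,1\rangle|\le\|v\|_2\|u_++u_-\|_2+c_1\delta/2.$$
For large $M$, the last two displays give $\|u_+\|_2+\|u_-\|_2\ge c\delta$. Choose the sign with the larger state norm. Finally, by (2.5),
$$\|(u(t_n))_n\|_{\ell^2}\ge\|u\|_2-\tau\|\partial_tu\|_2\ge(c-C\tau)\delta,$$
which proves the nodal bound for $N\ge N_0$. ∎

Consider a deterministic method that accesses the target through $M$ temporal moments, possibly chosen adaptively. Apply Theorem 5.3 to the moments it selects for $u_d=0$, whose optimal state is zero. The method returns the same output for the two targets, so its state error is at least $c/(2M)$ for one of them. The semidiscrete BECQ scheme uses $N$ moments. Under the assumptions of Theorem 5.3, its $\ell^2$ state error is therefore of optimal worst-case order among all such methods.

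## 6. Conclusion

For zero initial value and data in $L^p(0,T;L^2(\Omega))$, $2\le p\le\infty$, the BECQ finite element approximation of (1.1)–(1.2) converges at the rate $\tau\sqrt{\min\{p,\ln N\}}+h^2$. With Scheme I, this holds for every bounded complex potential. On quasi-uniform meshes the state error attains the rate. The adjoint state and control retain the upper bound for $L^2$ initial values and sources integrable in time.

The analysis assumes exact spatial integration. Its constants depend on $\rho U$, $T$, $\alpha$ and $\gamma$, and the lower bound for arbitrary methods is proved only when $a<b$ and $ab=0$. The effect of spatial quadrature for discontinuous potentials remains to be studied.

## References

[1] S. Carmi, L. Turgeman, and E. Barkai. On distributions of functionals of anomalous diffusion paths. *J. Stat. Phys.*, 141:1071–1092, 2010.

[2] E. Cuesta and C. Palencia. A numerical method for an integro-differential equation with memory in Banach spaces: qualitative properties. *SIAM J. Numer. Anal.*, 41:1232–1241, 2003.

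[3] W. Deng, B. Li, Z. Qian, and H. Wang. Time discretization of a tempered fractional Feynman–Kac equation with measure data. *SIAM J. Numer. Anal.*, 56:3249–3275, 2018.

[4] K. Eriksson and C. Johnson. Adaptive finite element methods for parabolic problems I: a linear model problem. *SIAM J. Numer. Anal.*, 28:43–77, 1991.

[5] C. Fefferman and E. M. Stein. Some maximal inequalities. *Amer. J. Math.*, 93:107–115, 1971.

[6] M. Gunzburger and J. Wang. Error analysis of fully discrete finite element approximations to an optimal control problem governed by a time-fractional PDE. *SIAM J. Control Optim.*, 57:241–263, 2019.

[7] L. Hao and W. Tian. Analysis of an optimal control problem of the backward fractional Feynman–Kac equation with temporal approximation. Preprint.

[8] L. Hao and W. Tian. Numerical discretization and error analysis for an optimal control problem governed by forward fractional Feynman–Kac equation. *J. Sci. Comput.*, 105:Paper No. 71, 2025.

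[9] G. H. Hardy and J. E. Littlewood. A maximal theorem with function-theoretic applications. *Acta Math.*, 54:81–116, 1930.

[10] M. Hinze. A variational discretization concept in control constrained optimization: the linear-quadratic case. *Comput. Optim. Appl.*, 30:45–61, 2005.

[11] B. Jin, B. Li, and Z. Zhou. Pointwise-in-time error estimates for an optimal control problem with subdiffusion constraint. *IMA J. Numer. Anal.*, 40:377–404, 2020.

[12] B. Kovács, B. Li, and C. Lubich. A-stable time discretizations preserve maximal parabolic regularity. *SIAM J. Numer. Anal.*, 54:3600–3624, 2016.

[13] C. Lubich. Convolution quadrature and discretized operational calculus. I. *Numer. Math.*, 52:129–145, 1988.

[14] A. Pinkus. *n-Widths in Approximation Theory*. Springer, Berlin, 1985.

[15] H. Pollard. The completely monotonic character of the Mittag-Leffler function $E_a(-x)$. *Bull. Amer. Math. Soc.*, 54:1115–1116, 1948.

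[16] L. R. Scott and S. Zhang. Finite element interpolation of nonsmooth functions satisfying boundary conditions. *Math. Comp.*, 54:483–493, 1990.

[17] J. Sun, D. Nie, and W. Deng. Error estimates for backward fractional Feynman–Kac equation with non-smooth initial data. *J. Sci. Comput.*, 84:Paper No. 6, 2020.

[18] J. Sun, D. Nie, and W. Deng. High-order BDF fully discrete scheme for backward fractional Feynman–Kac equation with nonsmooth data. *Appl. Numer. Math.*, 161:82–100, 2021.

[19] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski. *Information-Based Complexity*. Academic Press, Boston, 1988.
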